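# A Roughening Transition for Gradient-Domain Latent Feasibility in Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**—The bilevel method TOLF restores an image inside the solution set of a lower-level energy. That energy fits the gradient of a warm start under a total variation penalty of weight $\gamma$. This paper asks whether the solution set stays near the true image as the resolution grows. Let the warm start be an $n\times n$ image of bounded variation plus white noise of level $\sigma$. If $\gamma\ge7\sigma$, the mean squared distance per pixel is bounded uniformly in $n$. If $\gamma/\sigma$ is below an absolute constant, it diverges. Its variance part is then $\gamma^2\log n/(6\pi)$, up to relative error $O((\gamma/\sigma)^{1/6})$. No upper-level objective can remove this error, whereas compound regularization with any fixed weight has bounded error. The transition is particular to two dimensions.

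**Index Terms**—Bilevel optimization, latent constraint, total variation, stability, phase transition.

## I. Introduction

Convex bilevel models give one source of information priority over another. The lower level decides which images are admissible, and the upper level chooses among them. In Task-Oriented Latent Feasibility (TOLF), Liu, Ma, Yuan, Zeng and Zhang [1] use this order to bring the output $u$ of a filter or network into image restoration. Their admissible images minimize

$$\Psi(x)=\tfrac12\|D(x-u)\|^2+\gamma\|Dx\|_1,\tag{1}$$

where $D$ is the discrete gradient.

The stability theory in [1] concerns solver error on a fixed instance. It does not address errors in $u$ or dependence on the image size. These interact, because (1) sees only gradients. Small local distortions may add up over long distances, and the upper level cannot leave the feasible set to correct them.

We therefore ask: *does the latent feasible set remain close to the true image, per pixel, at every resolution?* The answer depends on the ratio of the penalty to the noise. The contributions are as follows.

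- We prove that (1) has a rough regime with divergent error and a stable regime with bounded error. Both occur for every ground truth of bounded variation.
- In the rough regime, we approximate the fluctuations of the minimizer at every spatial frequency, with a relative error independent of the image size. This gives the constant $1/(6\pi)$.
- We show that the divergence comes from imposing (1) as a constraint. It disappears when the two levels are added with a fixed weight.

## II. Related Works

**Gradient-Domain Models.** Energies of type (1) appear in the Retinex model of Ma and Osher [2]. Zosso, Tran and Osher [3] relate such models to thresholding the gradient and then fitting an image to it. They note that a thresholded gradient need not be a gradient.

**Total Variation under Noise.** For the pixel fidelity $\|x-u\|^2$, Hütter and Rigollet [4] proved near-optimal risk bounds on grids, and Zhang [5] recently obtained pixelwise bounds. That model moves each pixel by at most $4\gamma$, so the accumulation studied here cannot occur.

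**Random Surfaces.** The minimizer of (1) is the ground state of a surface with potential $t^2/2+\gamma|t|$ in the random field $D^\top Du$. Dario, Harel and Peled [6] determined the fluctuations for independent fields and potentials with second derivative bounded above and below. There, the dimension alone decides whether a real-valued surface is rough. Fischer and Neukamm [7] proved logarithmic upper bounds for two-dimensional correctors of Lipschitz, strongly monotone equations. Both works exclude the corner of $|t|$. Roughening transitions are classical for integer heights at positive temperature [8], and they persist under disorder [9]. We know of no earlier proof of one for the minimizer of a real-valued convex gradient energy.

**Techniques.** Lemma 1 is a version of the local affine formula for the generalized lasso [10]. Lemma 2 adapts Alexandrov's gradient-image argument. Separating isolated from clustered defects follows work on dilute suspensions [11], and the Efron–Stein inequality is also used in [6]. The stable regime combines conformal decomposition [12] with a Peierls count.

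## III. Latent Feasibility with a Random Warm Start

### A. The Feasible Set

We work with images rather than wavelet coefficients, under periodic boundary conditions. Let $V=(\mathbb Z/n\mathbb Z)^2$, with $n\ge4$ and $N=n^2$. Then $D$ is the incidence matrix of the $2N$ edges, oriented along the axes. We write $1_S$ for an indicator vector and $^+$ for the pseudoinverse. Set $L=D^\top D$ and $\Pi=DD^+$. The letters $c,C$ denote positive absolute constants.

Let $f_k$ be the real orthonormal Fourier basis, ordered so that the eigenvalues of $L$ satisfy $0=\mu_0<\mu_1\le\dots\le\mu_{N-1}\le8$. We use the standard facts

$$\mu_k\asymp \frac kN,\qquad \|Df_k\|_\infty^2\le\frac{2\mu_k}N,\qquad G_n:=\frac{\operatorname{tr}L^+}{N}=\frac{\log n}{2\pi}+O(1).\tag{2}$$

Since $\Psi$ is strongly convex in $Dx$, its solution set is a line $\mathcal X=\hat x+\mathbb R1_V$. Choose $\hat x$ with mean zero, and put $v=D(u-\hat x)$ and $r=D^\top v$. Optimality means that

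$$v=\gamma\Pi p\quad\text{for some }p\in\partial\|\cdot\|_1(D\hat x).\tag{3}$$

In particular, $r=\gamma D^\top p$, $\|r\|_\infty\le4\gamma$ and $\|v\|^2\le2N\gamma^2$.

Let $Z=\{e:(D\hat x)_e=0\}$ be the set of *flat edges*, and let $V_Z$ be the set of their endpoints. Let $P_Z$ be the orthogonal projector onto $\operatorname{span}\{\Pi1_e:e\in Z\}$.

**Lemma 1.**

(a) *Both $v$ and $D\hat x$ are nonexpansive functions of $Du$, and $u\mapsto r$ is monotone.*

(b) *Near almost every $u$, the set $Z$ is constant and $\partial v/\partial u=P_ZD$.*

(c) *For $g\in\operatorname{ran}D$, the vector $P_Zg$ depends only on $g|_Z$ and agrees with $g$ on $Z$.*

**Remark 1.** In [1, Sec. V-A], $\mathcal X$ is identified with $\{x:Dx=\operatorname{soft}_\gamma(Du)\}$, where $\operatorname{soft}_\gamma(t)=\operatorname{sign}(t)(|t|-\gamma)_+$. This is correct on a path, but on a grid the latter set can be empty. The values $0,2\gamma,4\gamma,6\gamma$ around a unit square give thresholded increments $\gamma,\gamma,\gamma,-5\gamma$, whose sum is not zero. Proposition 3 shows that this formula misses the transition.

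### B. The Transition

**Assumption 1.** *The warm start is $u=x^\star+\sigma\xi$, where $x^\star$ is deterministic, $\sigma>0$, and $\xi$ has independent standard Gaussian entries.*

This assumption holds throughout. Put $\epsilon=\gamma/\sigma>0$. For a random image $X$, let $[X]^2=N^{-1}\mathbb E\|X-\mathbb EX\|^2$. Define

$$\mathcal R_n=N^{-1}\mathbb E\,d(x^\star,\mathcal X)^2,\qquad \mathcal V_n=[\hat x]^2.$$

Then $\mathcal R_n\ge\mathcal V_n$. Whatever the upper-level objective, the mean squared error per pixel of TOLF is at least $\mathcal R_n$.

**Theorem 1** (Roughening transition). *There is an absolute constant $c_0>0$ with the following property. Fix $\gamma,\sigma,K$, and let $x^\star=x_n^\star$ satisfy $\|Dx^\star\|_1\le Kn$.*

1. *If $\gamma\le c_0\sigma$, then for all large $n$,*
$$\left|\frac{6\pi\,\mathcal V_n}{\gamma^2\log n}-1\right|\le C\epsilon^{1/6}\le\frac12 .$$
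*In particular, $\mathcal R_n\to\infty$.*
2. *If $\gamma\ge7\sigma$, then $\mathcal R_n\le C(\gamma^2+K^2)$ for all $n$.*

The bound $\|Dx^\star\|_1\le Kn$ is the usual scaling for a discretized function of bounded variation.

## IV. Theoretical Investigations

Theorem 1 rests on two estimates that hold at every image size. All proofs are in the Appendix.

- Roughness (Theorem 2): for small $\epsilon$, the vector $v$ fluctuates like $\gamma\Pi\operatorname{sign}(Du)$.
- Stability (Theorem 3): for large $\epsilon$, long level lines of the error are controlled by the variation of $x^\star$.

### A. Roughness Analysis

Knowing that $p$ agrees with $\operatorname{sign}(Du)$ on most edges is not enough. The exceptional edges depend on the whole image, and $D^+$ can amplify their effect by a factor of order $n$. We first show that flat edges are sparse despite this dependence.

**Lemma 2.** *Let $I\subset V$ contain no two neighbors. For almost every $u_{V\setminus I}$, the set $\{u_I:I\subset V_Z\}$ has Lebesgue measure at most $(8\gamma)^{|I|}$. Consequently,*

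$$\mathbb P(I\subset V_Z\mid u_{V\setminus I})\le(4\epsilon)^{|I|}.$$

Set $R=\lceil\epsilon^{-1/3}\rceil$. The distance between two edges is the least graph distance between their endpoints. Call a flat edge *isolated* if no other flat edge is within distance $3R$. Let $Z_1$ be the set of isolated flat edges, and let $V_2$ be the set of endpoints of $Z\setminus Z_1$. Write $\partial_i=\partial/\partial u_i$.

**Lemma 3.** *Let $\epsilon\le c_0$, let $g=D\psi$ with $\|g\|_\infty\le1$, and put $\Phi=\langle g,v\rangle$. Set $b_i=\psi_i-\psi_j$ if $\{i,j\}\in Z_1$, and $b_i=0$ if $i$ meets no edge of $Z_1$. Then*

$$\mathbb E|V_2|+\sum_i\mathbb E(\partial_i\Phi-b_i\,\partial_ir_i)^2\le CN\epsilon^{4/3}.$$

Thus the response of the global quantity $\Phi$ to one pixel is nearly determined by the local quantity $r_i$. This yields the main estimate.

**Theorem 2.** *Let $\epsilon\le c_0$ and $s=\operatorname{sign}(Du)$. For every $n$, every $x^\star$ and every deterministic $g\in\operatorname{ran}D$,*

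$$\operatorname{Var}\langle g,v-\gamma s\rangle\le C\epsilon^{1/3}\gamma^2N\|g\|_\infty^2 .$$

*In particular, for $k\ge1$,*

$$\operatorname{Var}\langle f_k,D^+(v-\gamma s)\rangle\le C\epsilon^{1/3}\gamma^2/\mu_k.\tag{4}$$

For constant $x^\star$, the covariance of the comparison field is explicit.

**Lemma 4.** *Let $\kappa$ be an odd Borel function of at most linear growth. On any simple graph, $\kappa(D\xi)$ has covariance $aI+bDD^\top$, where $b\ge0$ and*

$$a=\tfrac13\,\mathbb E\big(\kappa(\xi_1-\xi_2)+\kappa(\xi_2-\xi_3)+\kappa(\xi_3-\xi_1)\big)^2.$$

*For $\kappa=\operatorname{sign}$, we have $a=b=1/3$.*

**Corollary 1.** *Let $x^\star$ be constant and $\epsilon\le c_0$. Put $\Sigma_0=\frac{\gamma^2}3(L^++L^+L)$. For every $n$,*

$$(1-C\epsilon^{1/6})\Sigma_0\preceq\operatorname{Cov}(D^+v)\preceq(1+C\epsilon^{1/6})\Sigma_0 .$$

Up to a constant image, $D^+v$ equals $u-\hat x$. The distortion therefore has approximately the covariance of a Gaussian free field plus white noise.

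### B. Stability Analysis

Call $U\subset V$ a *region* if $U$ and $V\setminus U$ are nonempty and connected. Let $\partial U$ be the set of edges between them, and put $\ell_U=|\partial U|$.

**Lemma 5.** *Every region satisfies $\min(|U|,|V\setminus U|)\le\ell_U^2$. At most $C\ell^{14}3^\ell$ regions with $\ell_U=\ell$ separate two given pixels.*

**Theorem 3.** *If $\gamma\ge7\sigma$, then for every $n$ and $x^\star$,*

$$\mathcal R_n\le C\big(\gamma^2+\|Dx^\star\|_1^2/N\big).$$

## V. Applications

### A. Bilevel versus Compound Regularization

For image restoration, the upper level in [1] has the form $F(x)=\frac12\|Ax-y\|^2+\eta\|Qx\|_1$. We take the wavelet transform $Q$ to be orthogonal. Let $A$ be convolution with a probability kernel supported within graph distance $\rho$ of the origin. Assume $\mathbb E\|y-Ax^\star\|^2\le\tau^2N$. Any dependence between $y$ and $u$ is allowed.

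**Proposition 1.** *For $\lambda>0$, the minimizer $x_\lambda$ of $F+\lambda\Psi$ satisfies*

$$\big(N^{-1}\mathbb E\|x_\lambda-x^\star\|^2\big)^{1/2}\le(1+\rho^2/\lambda)\big(\tau+\eta+\lambda(5\sigma+4\gamma)\big).$$

In the rough regime, every fixed compound model thus outperforms the bilevel model on sufficiently large images. The divergence is slow, so this does not conflict with the experiments in [1].

### B. Enlarging the Feasible Set

One may also read $\sigma\xi$ as true texture, so that $u$ is a perfect warm start. The constraint still distorts it. A natural repair is to let the upper level adjust a fixed subspace of images, such as low frequencies.

**Proposition 2.** *Under the hypotheses of Corollary 1, every deterministic subspace $\mathcal U\ni1_V$ of dimension $m$ satisfies*

$$N^{-1}\mathbb E\,d(u,\mathcal X+\mathcal U)^2\ge c\gamma^2\log(N/m).$$

Such a repair must therefore release a positive fraction of all degrees of freedom to keep the error bounded.

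### C. Thresholding and Other Dimensions

**Proposition 3.** *Let $x^\star$ be constant, and fix any $\gamma,\sigma>0$.*

1. *On the two-dimensional torus, least-squares integration of the thresholded gradient has $[D^+\operatorname{soft}_\gamma(Du)]^2\asymp\log n$.*
2. *On a path with $n$ vertices, $\mathcal V_n\asymp n$.*
3. *On $(\mathbb Z/n\mathbb Z)^d$ with $d\ge3$, $\mathcal V_n$ is bounded.*

*Here $N=|V|$, and the implied constants may depend on $\gamma,\sigma,d$.*

## VI. Conclusion and Future Work

The gradient-domain constraint of TOLF has uniformly bounded error under strong regularization and unbounded error under weak regularization. The results concern white Gaussian perturbations, and the constants have not been optimized. We have not treated the range $c_0<\gamma/\sigma<7$ or shown that a single critical ratio separates the two regimes. An upper bound on the bias in the rough regime and an extension to isotropic total variation also remain open.

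## Appendix

The constant $c_0$ is decreased finitely many times below. No later proof uses Theorem 1.

### A. Proof of Lemma 1

(a) For two warm starts, (3) gives

$$\langle v-v',D\hat x-D\hat x'\rangle=\gamma\langle p-p',D\hat x-D\hat x'\rangle\ge0.$$

Since $Du=v+D\hat x$, both summands are nonexpansive, and $\langle r-r',u-u'\rangle\ge\|v-v'\|^2$.

(c) For $g\in\operatorname{ran}D$ we have $\langle g,\Pi1_e\rangle=g_e$. These numbers, for $e\in Z$, determine $P_Zg$ and are unchanged when $g$ is replaced by $P_Zg$.

(b) Fix a sign vector $\theta$ with zero set $Z$. By (3), $\operatorname{sign}(D\hat x)=\theta$ exactly when $Du$ belongs to the convex set

$$\{g\in\operatorname{ran}D:\operatorname{sign}g=\theta\}+\gamma\Pi\{p:\|p\|_\infty\le1,\ p=\theta\text{ off }Z\}.$$

There $P_ZD\hat x=0$ and $v-\gamma\Pi\theta\in\operatorname{ran}P_Z$. Hence $v=P_ZDu+\gamma(\Pi-P_Z)\theta$. The corresponding sets of $u$ form a finite convex partition of $\mathbb R^V$, and their boundaries are null. ∎

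### B. Proof of Theorem 1

Part 2 follows from Theorem 3. For part 1, put $s^0=\operatorname{sign}(D\xi)$ and write

$$\hat x=-\gamma D^+s^0-D^+(v-\gamma s)-\gamma D^+(s-s^0)+D^+Du.$$

Lemma 4 gives $[D^+s^0]^2=(G_n+1-1/N)/3$. Summing (4) gives $[D^+(v-\gamma s)]^2\le C\epsilon^{1/3}\gamma^2G_n$. Also $[D^+Du]\le\sigma$.

For the remaining term, $s_e\ne s_e^0$ requires $\sigma|(D\xi)_e|\le|(Dx^\star)_e|$. This has probability at most $|(Dx^\star)_e|/\sigma$. The variables $s_e-s_e^0$ on two disjoint edges are independent, and each edge meets six others. By symmetry, $\|D^+1_e\|^2=G_n/2$. Therefore

$$[D^+(s-s^0)]^2\le\frac{7G_n}{2N}\sum_e\mathbb E(s_e-s_e^0)^2\le\frac{14KG_n}{\sigma n}.$$

Since $[\cdot]$ is a seminorm,

$$\sqrt{\mathcal V_n/G_n}=\gamma\big(3^{-1/2}+O(\epsilon^{1/6})\big)+o(1)\qquad(n\to\infty).$$

Square this and apply (2). ∎

### C. Proof of Lemma 2

By Fubini's theorem, we may fix $u_{V\setminus I}$ so that Lemma 1(b) holds for almost every $u_I$. Let $T$ be the set of such $u_I$ with $I\subset V_Z$. The map $u_I\mapsto r_I$ is monotone and piecewise affine, with Jacobian $(D^\top P_ZD)_{II}$.

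At a point of $T$, each $i\in I$ meets a flat edge whose other endpoint is outside $I$. These edges are distinct. For $z$ supported on $I$, Lemma 1(c) gives

$$\|P_ZDz\|^2\ge\sum_{e\in Z}(Dz)_e^2\ge\|z\|^2.$$

So the Jacobian dominates the identity on $T$.

The map is also injective on $T$. For distinct $t,t'\in T$, the function $\zeta\mapsto\langle r_I(t+\zeta(t'-t)),t'-t\rangle$ is nondecreasing and has positive derivative at zero.

The image lies in $[-4\gamma,4\gamma]^I$, so a change of variables gives $|T|\le(8\gamma)^{|I|}$. Finally, each $u_i$ has density at most $1/(2\sigma)$. ∎

### D. Proof of Lemma 3

*Step 1: clusters.* Lemma 2 gives $\mathbb E|Z|\le8N\epsilon$. The graph has no triangles, so any two distinct edges have two nonadjacent endpoints between them. Both edges are thus flat with probability at most $16\epsilon^2$. It follows that $\mathbb E|V_2|\le CNR^2\epsilon^2$.

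Let $m_i$ be the size of the component of $i$ in $(V,Z)$. At most $16^m$ connected sets of size $m$ contain $i$, as one sees by walking around a spanning tree. Each contains at least $m/5$ pairwise nonadjacent vertices. For small $c_0$, Lemma 2 yields

$$\mathbb E\sum_{i\in V_2}m_i^2\le100\,\mathbb E|V_2|+N\sum_{m>10}m^216^m(4\epsilon)^{m/5}\le CNR^2\epsilon^2.\tag{5}$$

*Step 2: localization.* For each edge $e$, we construct vectors $h^e,w^e$ supported within distance $R$ of $e$, with

$$h^e=\Pi(1_e-w^e),\qquad\|w^e\|^2\le C/R.\tag{6}$$

If $R>N$, take $w^e=0$ and $h^e=\Pi1_e$. Otherwise let $W=I-L/8$. This convolution operator also acts on the translates of $e$, and that action commutes with $D^\top$. Set

$$w^e=W^R1_e,\qquad h^e=\tfrac18D\sum_{t=0}^{R-1}W^tD^\top1_e.$$

Both vectors have the required support. Telescoping gives $D^\top h^e=D^\top(1_e-w^e)$, which proves the identity in (6). By (2),

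$$\|w^e\|^2=N^{-1}\sum_k(1-\mu_k/8)^{2R}\le N^{-1}+C/R\le C/R.$$

By symmetry, $\Pi_{ee}=(N-1)/(2N)$. Hence $\alpha_e:=1/(h^e)_e$ lies in $(0,4]$ when $c_0$ is small.

*Step 3: the projector.* On each component of $(V,Z)$ contained in $V_2$, let $\phi$ equal $\psi$ minus its value at one vertex of that component. Put $\phi=0$ elsewhere. Then $|\phi_i|\le m_i$.

Let $q=\sum_{e\in Z_1}\alpha_eg_e1_e$. The gradient field $D\phi+\sum_eq_eh^e$ agrees with $g$ on $Z$. Lemma 1(c) and (6) give

$$P_Zg-\Pi q=P_Z\Big(D\phi-\sum_{e\in Z_1}q_ew^e\Big).$$

The vectors $w^e$ in this sum have disjoint supports. Since $\nabla\Phi=D^\top P_Zg$,

$$\|\nabla\Phi-D^\top q\|^2\le C\sum_{i\in V_2}m_i^2+C|Z|/R.\tag{7}$$

If $i$ meets no isolated edge, then $(D^\top q)_i=b_i=0$. If $i$ meets $e\in Z_1$, then $(D^\top q)_i=\alpha_eb_i$. In that case $D1_i$ agrees with $D_{ei}\alpha_eh^e$ on $Z$, so

$$\partial_ir_i=\langle D1_i,P_ZD1_i\rangle=D_{ei}\alpha_e\langle D1_i,\Pi1_e-P_Zw^e\rangle=\alpha_e+O(R^{-1/2}).$$

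Combining this with (5) and (7) bounds the left side of the lemma by $CN(R^2\epsilon^2+\epsilon/R)\le CN\epsilon^{4/3}$. ∎

### E. Proof of Theorem 2

Normalize $\|g\|_\infty\le1$ and use the notation of Lemma 3. Put $\Phi^0=\gamma\langle g,s\rangle$ and $r^0=\gamma D^\top s$. Let $\mathbb E_i$ and $\operatorname{Var}_i$ integrate over $u_i$ only. For a square-integrable function $Y$ of independent variables, the Efron–Stein inequality [13] states that $\operatorname{Var}Y\le\sum_i\mathbb E\operatorname{Var}_iY$. We apply it to $\Phi-\Phi^0$, ignoring null sets throughout.

*Step 1: a one-dimensional inequality.* Let $Y(u_i)$ be Lipschitz, with $Y'=0$ outside a set of measure at most $8\gamma$. Let $H$ be the distribution function of $u_i$. Then

$$Y-\mathbb E_iY=\int Y'(t)\big(1_{u_i>t}-\mathbb P(u_i>t)\big)\,dt.$$

The Gaussian tail bound gives $H(1-H)\le2\sigma H'$. By Minkowski's inequality and Cauchy–Schwarz,

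$$\operatorname{Var}_iY\le\Big(\int|Y'|\sqrt{H(1-H)}\Big)^2\le16\gamma\sigma\,\mathbb E_i(Y')^2.\tag{8}$$

*Step 2: neighbors usually keep their order.* By Lemma 1, $\partial_iv=P_ZD1_i$ has norm at most $2$ and vanishes unless $i\in V_Z$. By Lemma 2, $v$ therefore moves by at most $16\gamma$ as $u_i$ ranges over $\mathbb R$. Define

$$M_i=\sup_{u_i}\max_{e\ni i}|v_e|.$$

This does not depend on $u_i$. Moreover, $M_i\le16\gamma+\max_{e\ni i}|v_e|$, so $\sum_iM_i^2\le CN\gamma^2$.

Let $B_i$ be the event that two distinct neighbors $j,k$ of $i$ satisfy $|u_j-u_k|\le2M_i$. Let $B_i'$ be the event that some neighbor $j$ satisfies $|u_i-u_j|\le M_i$. Outside $B_i$, the four neighbors have the same strict order in $\hat x$ as in $u$. Outside $B_i'$, we have $r_i=r_i^0$.

At most $CN\epsilon^{2/3}$ sites have $M_i>\gamma\epsilon^{-1/3}$. For distinct $j,k$, the event $|u_j-u_k|\le2\gamma\epsilon^{-1/3}$ has probability at most $C\epsilon^{2/3}$. Hence

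$$\sum_i\big(\mathbb P(B_i)+\mathbb P(B_i')\big)\le CN\epsilon^{2/3}.\tag{9}$$

Since $B_i$ does not depend on $u_i$, Lemma 2 also gives

$$\sum_i\mathbb P(B_i,\ i\in V_Z)\le CN\epsilon^{5/3}.\tag{10}$$

*Step 3: comparison at one pixel.* Order the neighbors of $i$ so that $u_{j_1}<\dots<u_{j_4}$. Let $\chi_i$ be the continuous function on $[-4\gamma,4\gamma]$ with $\chi_i(0)=0$ and slope $\psi_i-\psi_{j_m}$ on

$$J_m=[(2m-6)\gamma,(2m-4)\gamma],\qquad m=1,\dots,4.$$

It is $1$-Lipschitz and does not depend on $u_i$.

As $u_i$ increases past $u_{j_m}$, the value $r_i^0$ jumps across $J_m$, and $\Phi^0$ jumps by $2\gamma(\psi_i-\psi_{j_m})$. Thus $\Phi^0-\chi_i(r_i^0)$ does not depend on $u_i$. Put $Y_i=\Phi-\chi_i(r_i)$. Since $|\chi_i(r_i)-\chi_i(r_i^0)|\le8\gamma1_{B_i'}$,

$$\mathbb E\operatorname{Var}_i(\Phi-\Phi^0)\le2\,\mathbb E\operatorname{Var}_iY_i+128\gamma^2\,\mathbb P(B_i').\tag{11}$$

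We estimate $\partial_iY_i$ in three cases.

- If $i\notin V_Z$, then $\partial_iY_i=0$.
- Suppose $\{i,j_m\}\in Z_1$ and $B_i$ fails. Then $\hat x_i$ exceeds $m-1$ neighbors and is below $4-m$. By (3), $r_i\in J_m$, and this persists for nearby $u_i$. Hence $\partial_iY_i=\partial_i\Phi-b_i\partial_ir_i$.
- Otherwise $i\in V_2$, or $i\in V_Z$ and $B_i$ holds. Since $0\le\partial_ir_i\le4$, the preceding identity holds with error at most $8$.

Lemma 3 and (10) now give $\sum_i\mathbb E(\partial_iY_i)^2\le CN\epsilon^{4/3}$. By the first case and Lemma 2, inequality (8) applies to $Y_i$. Summing (11) and using (9),

$$\operatorname{Var}(\Phi-\Phi^0)\le CN\big(\gamma\sigma\epsilon^{4/3}+\gamma^2\epsilon^{2/3}\big)\le CN\gamma^2\epsilon^{1/3}.$$

For (4), take $g=Df_k/\mu_k$ and use (2). ∎

### F. Proof of Lemma 4

The entries are centered, and entries on disjoint edges are independent. Two distinct edges $e,e'$ meeting at $i$ have covariance $D_{ei}D_{e'i}b$, where

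$$b=\mathbb E\big(\mathbb E[\kappa(\xi_1-\xi_2)\mid\xi_1]\big)^2\ge0.$$

So the covariance is $aI+bDD^\top$ with $a=\mathbb E\kappa(\xi_1-\xi_2)^2-2b$. Expanding the square in the statement gives the same value. For the sign function, the cyclic sum is $\pm1$ almost surely. Hence $a=1/3$ and $b=1/3$. ∎

### G. Proof of Corollary 1

The covariance of $D^+v$ is symmetric and translation invariant, so it is diagonal in the basis $f_k$. Both it and $\Sigma_0$ annihilate $f_0$. For $k\ge1$, Lemma 4 gives

$$\operatorname{Var}\langle f_k,\gamma D^+s\rangle=\tfrac{\gamma^2}3(\mu_k^{-1}+1).$$

Apply (4) and the triangle inequality for standard deviations. ∎

### H. Proof of Lemma 5

Write $\ell=\ell_U$. The first claim is immediate if $\ell\ge n$. Otherwise some row and some column contain no edge of $\partial U$. The union of all such rows and columns lies on one side of the cut. The other side lies in the intersection of at most $\ell$ rows with at most $\ell$ columns.

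Now suppose $U$ separates $i$ and $j$. Its smaller side is connected and contains one of them. Thus $\partial U$ lies within distance $\ell^2$ of $\{i,j\}$.

The dual edges of $\partial U$ form an even subgraph, so they split into edge-disjoint cycles. The first homology group of the torus modulo two is $\mathbb Z_2^2$. Among any three cycles, some nonempty subfamily therefore has class zero and is dual to a cut. Since both sides are connected, $\partial U$ is a minimal nonempty cut. Hence there are at most three cycles.

Their starting points can be chosen in at most $C\ell^{12}$ ways, their lengths in $C\ell^2$ ways, and their nonbacktracking steps in $C3^\ell$ ways. The cut determines $U$ up to complement. ∎

### I. Proof of Theorem 3

*Step 1: decomposition.* Let $z=\hat x-x^\star$. We claim that

$$z=\text{constant}+\sum_Uc_U1_U,\qquad c_U>0,$$

over distinct regions $U$, with $z$ strictly decreasing along every edge that leaves $U$.

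If $z$ is nonconstant, take a component $S$ of its set of maximizers and a component $S'$ of $V\setminus S$. Then $U=V\setminus S'$ is such a region. Subtract the largest multiple of $1_U$ that reverses no gradient sign. An edge of $\partial U$ then has zero gradient, and it keeps zero gradient in later steps. Iterating proves the claim. In particular,

$$|(Dz)_e|=\sum_{U:\,e\in\partial U}c_U.$$

*Step 2: one region.* Let $J=\{e:|(Dz)_e|\le|(Dx^\star)_e|\}$. Outside $J$, we have $p_e=\operatorname{sign}(Dz)_e$. Take the inner product of $Dz+\gamma\Pi p=\sigma D\xi$ with $D1_U$. For each region in the decomposition, this gives

$$\sum_{e\in\partial U}|(Dz)_e|+\gamma\ell_U\le2\gamma|\partial U\cap J|+\sigma X_U,\qquad X_U:=\langle D1_U,D\xi\rangle.\tag{12}$$

Let $z'$ collect the terms $c_U1_U$ with $X_U\le6\ell_U$, and let $z''$ collect the others.

*Step 3: the part $z'$.* For these regions, (12) and $\sigma\le\gamma/7$ give $\ell_U\le14|\partial U\cap J|$. By Lemma 5, $d(1_U,\mathbb R1_V)\le\ell_U$. Thus

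$$d(z',\mathbb R1_V)\le14\sum_Uc_U|\partial U\cap J|=14\sum_{e\in J}|(Dz)_e|\le14\|Dx^\star\|_1.\tag{13}$$

*Step 4: the part $z''$.* For these regions, (12) gives

$$c_U\le\gamma+\sigma X_U/\ell_U\le\gamma X_U/\ell_U.$$

For a fixed region with $\ell_U=\ell$, the variable $X_U$ is centered Gaussian with variance at most $8\ell$. So $\mathbb P(X_U>t\ell)\le e^{-t^2\ell/16}$ for $t>0$. Integrating this tail gives

$$\mathbb E\big[(X_U/\ell)^2\,1_{X_U>6\ell}\big]\le(36+16/\ell)\,e^{-9\ell/4}.$$

Only regions separating $i$ and $j$ contribute to $z_i''-z_j''$. By Minkowski's inequality and Lemma 5,

$$\big(\mathbb E(z_i''-z_j'')^2\big)^{1/2}\le C\gamma\sum_{\ell\ge1}\ell^{14}\big(3e^{-9/8}\big)^\ell\le C\gamma,$$

because $\log3<9/8$. Consequently,

$$N^{-1}\mathbb E\,d(z'',\mathbb R1_V)^2=\frac1{2N^2}\sum_{i,j}\mathbb E(z_i''-z_j'')^2\le C\gamma^2.$$

Together with (13), this proves the theorem. ∎

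### J. Proof of Proposition 1

Optimality gives

$$(A^\top A+\lambda L)(x_\lambda-x^\star)=A^\top(y-Ax^\star)-\eta Q^\top q+\lambda\sigma L\xi-\lambda\gamma D^\top\tilde p,$$

with $\|q\|_\infty,\|\tilde p\|_\infty\le1$. Since $\mathbb E(L\xi)_i^2=20$, the right side has root mean square per pixel at most $\tau+\eta+\lambda(5\sigma+4\gamma)$.

Telescoping the translations in $A$ gives $\|x-Ax\|\le\rho\|Dx\|$. Hence

$$\|x\|^2\le(1+\rho^2/\lambda)\big(\|Ax\|^2+\lambda\|Dx\|^2\big).$$

It follows that $\|(A^\top A+\lambda L)^{-1}\|\le1+\rho^2/\lambda$. ∎

### K. Proof of Proposition 2

For small $c_0$, Corollary 1 gives $\operatorname{Cov}(D^+v)\succeq\gamma^2L^+/6$. Let $P$ be the projector onto $\mathcal U^\perp$, a subspace of $1_V^\perp$ of dimension $N-m$. The trace of $PL^+$ is at least the sum of the $N-m$ smallest nonzero eigenvalues of $L^+$. By (2),

$$\mathbb E\,d(u,\mathcal X+\mathcal U)^2=\mathbb E\|PD^+v\|^2\ge\frac{\gamma^2}6\sum_{k=m}^{N-1}\mu_k^{-1}\ge c\gamma^2N\log(N/m).\qquad∎$$

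### L. Proof of Proposition 3

Apply Lemma 4 to $\kappa(t)=\operatorname{soft}_\gamma(\sigma t)$. This function is continuous and not additive, so $a>0$. On any connected simple graph,

$$[D^+\operatorname{soft}_\gamma(Du)]^2=a\operatorname{tr}(L^+)/N+b(1-1/N).$$

Part 1 follows from (2). On a path, $D$ is onto, so $\hat x=D^+\operatorname{soft}_\gamma(Du)$. There $\operatorname{tr}L^+=(n^2-1)/6$, which proves part 2.

Lemma 1(a) holds in every dimension, and $\|D\|^2\le4d$. Thus $\langle f_k,\hat x\rangle=\langle Df_k,D\hat x\rangle/\mu_k$ is Lipschitz in $\xi$ with constant $\sigma\sqrt{4d/\mu_k}$. By the Gaussian Poincaré inequality [13], its variance is at most the square of this constant. Hence $\mathcal V_n\le4d\sigma^2\operatorname{tr}(L^+)/N$. This is bounded for $d\ge3$, since $\mu_k\asymp(k/N)^{2/d}$. ∎
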